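# Optimal Fast-Growing Bounds on LD-Trees from Size-Change Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The query-mapping pairs test of Dershowitz, Lindenstrauss, Sagiv and Serebrenik proves that the LD-tree of a query is finite. We determine how large this tree can be. We take the test in its size-change form, with the graphs grouped by clause in the order of the subgoals. From any such description that passes the test we compute, in polynomial space, an ordinal $2\le\alpha<\omega^\omega$. For every program that conforms to the description and whose norms grow at most elementarily with the number of steps, as in all pure programs, the size of the LD-tree is bounded by a fixed iterate of the fast-growing function $F_\alpha$. If $\alpha=2$ this bound is elementary. Otherwise some conforming program, which uses simple integer arithmetic, reaches $F_\alpha(\Omega(N))$ on queries of size $N$, so $\alpha$ cannot be lowered. Nested recursion is unrestricted. Deciding whether a description guarantees a primitive recursive bound is PSPACE-complete.

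## 1 Introduction

The main theorem of Dershowitz, Lindenstrauss, Sagiv and Serebrenik [1, Section 5.1] says that an LD-tree is finite if every circular idempotent query-mapping pair has an arc from an argument to itself. This condition is now usually studied as size-change termination (cf. [2], and [3] for a comparison with more general pairs). The proof, by Ramsey's theorem, treats the addition of numerals and Ackermann's function alike. We ask what the same graphs say about the size of the tree.

For the class of all programs that pass the test, the answer is known. Ben-Amram [4] showed that they compute exactly the multiply recursive functions, and that without nested calls they stay primitive recursive. Frittaion, Pelupessy, Steila and Yokoyama [5] identified $\omega^{\omega^\omega}$ as the ordinal of the method. The bounds on ordinal heights in [6] and on controlled sequences in [7, 8] are optimal in the worst case over all instances of a given dimension. They may be far from optimal for a given instance.

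The results we know that are exact for each instance concern a single sequence of calls. Ben-Amram and Vainer [9] and Bozzelli and Pinchinat [10] decide whether its length is bounded in terms of the initial values. Colcombet, Daviaud and Zuleger [11] compute its exact polynomial order when all values are bounded. In an LD-derivation, however, one subgoal may compute a huge argument for the next. No bound on the values is then available in advance, and this is the source of growth beyond primitive recursion.

We show that the graphs, grouped by clause, determine the level of the LD-tree in the fast-growing hierarchy (Theorem 5.7). The level is exact whenever it is above the elementary one. It is sensitive to the order of the subgoals, and it can be computed within the space complexity of the termination test itself. Optimality is relative to the size-change graphs: it is witnessed by some program with these graphs, and a particular program may of course do better. The closest result in spirit is the classification of vector addition systems within the Grzegorczyk hierarchy by Kučera, Leroux and Velan [12], where there is no recursion and all levels are finite.

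The idea is to look at the *sides* of a call branch, that is, the subgoals solved before it continues and those left pending. If a branch can accumulate arbitrarily many sides of one level, its own level is higher. We show that this relation between a call and a side is again given by finitely many weighted graphs. Its ordinal rank is the level we seek.

Several tools are borrowed. The operation $\sharp$ below is a form of stabilization of matrices (cf. [13]). The basic lemma uses vectors with infinite entries in the manner of Karp and Miller [14], and the existence of unboundedly long runs was analyzed in [9, 10]. The passage from ordinals to lengths is classical (cf. [8]).

## 2 Preliminaries

### 2.1 Descriptions and programs

Fix finitely many predicates, each with at most $n$ positions, $n\ge1$. A *state* is a predicate with a vector of natural numbers. States of the same predicate are ordered componentwise, and $|a|$ is the largest entry of $a$, or $0$ if there is none.

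A *size-change graph* $G$ from $p$ to $q$ has arcs from positions of $p$ to positions of $q$, of weight $0$ or $1$. Arcs of weight $1$ are *strict*. We write $a\,G\,b$ if $a_i\ge b_j+c$ for every arc $i\to j$ of weight $c$. Graphs are composed along paths, and a path is strict if one of its arcs is.

**Definition 2.1 (Description).** A *description* is a finite set of rules $p\leftarrow\mathcal G_1,\dots,\mathcal G_k$, where each $\mathcal G_i$ is a nonempty finite set of size-change graphs with source $p$, together with an initial predicate $p_0$. It *passes the test* if every idempotent composite of its graphs has a strict arc from some position to itself.

If a description passes the test, there is no infinite sequence of states connected by its graphs [1, 2].

**Definition 2.2 (Conforming, Tame).** A program, with a set of atomic queries, *conforms* to a description if the following holds on every branch of its LD-trees. Each selected atom that is not built-in has a state, and the state of the query belongs to $p_0$. When an atom with state $a$ is resolved with a clause having non-built-in body atoms, there is a rule such that the $i$th of these atoms, if it is ever selected, has a state $b$ with $a\,G\,b$ for some $G\in\mathcal G_i$.

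The program is *tame* if built-in atoms have at most one answer and, for queries of size $N$, the entries of the states in the first $t$ steps are bounded by an elementary function of $N+t$. Integers in a query are counted in unary.

In the analysis of [1], the predicates of the description are the abstract queries, and a state lists the norms of the arguments that are instantiated enough. The set $\mathcal G_i$ contains the pairs for the $i$th subgoal, restricted to the edges and arcs leading from the domain to the range.

Every pure program is tame for every symbolic linear norm. Indeed, after $t$ steps the goal is represented by an acyclic graph with $O(N+t)$ nodes, so norms are at most $2^{O(N+t)}$. Comparisons and `is/2` with $+,-,\min$ and multiplication by constants preserve tameness.

For example, the clause

```
ack(s(M),s(N),R) :- ack(s(M),N,T), ack(M,T,R).
```

gives the rule $\mathit{ack}\leftarrow\{m\ge m',\,n>n'\},\{m>m'\}$, with one graph for each subgoal.

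### 2.2 Derivations

For each rule $\varrho:p\leftarrow\mathcal G_1,\dots,\mathcal G_k$ introduce predicates $\varrho_1,\dots,\varrho_{k+1}$ and $\varepsilon_1,\dots,\varepsilon_k$ with the same positions as $p$. There are two operations on states.

* A *call* leads from $p$ to $\varrho_1$ by the graph with the non-strict arcs $i\to i$, or from $\varepsilon_i$ by any graph in $\mathcal G_i$.
* A *split* replaces $(\varrho_i,x)$ by the two states $(\varepsilon_i,x),(\varrho_{i+1},x)$, in this order.

States of all the predicates introduced so far are *ordinary*. A *derivation* acts on a list of ordinary states. Each step applies a call or a split to the leftmost state, or deletes it.

Every branch of the LD-tree of a conforming program gives a derivation, in which a body atom is represented by its $\varepsilon$-state until it is selected. Each resolution contributes at least one step, and introduces a bounded number of built-in atoms. So $t$ steps of the derivation account for $O(t)$ steps of the branch.

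### 2.3 Fast-growing functions

For ordinals below $\omega^\omega$ put
$$F_0(x)=x+1,\qquad F_{\beta+1}(x)=F_\beta^{\,x+1}(x),\qquad F_\lambda(x)=F_{\lambda[x]}(x),$$
where $(\beta+\omega^{j+1})[x]=\beta+\omega^j(x+1)$ in Cantor normal form. These functions are increasing and exceed their argument. The iterates of $F_2$ bound the elementary functions. The $F_k$ with $k<\omega$ are primitive recursive, and $F_\omega$ outgrows all primitive recursive functions (cf. [15]).

Let $\|\beta\|$ be the largest coefficient of $\beta<\omega^\omega$. If $\beta<\lambda$ and $\|\beta\|\le x$, then $\beta<\lambda[x]$. Induction on $\alpha$ therefore gives
$$F_{\beta+1}(x)\le F_\alpha(x)\qquad\text{if }\beta<\alpha\text{ and }\|\beta\|\le x.\tag{1}$$
For $\alpha\ge3$ and large $x$, take $\beta=\alpha-1$ or $\beta=\alpha[x]$ in (1). This gives
$$F_\alpha(x+1)\ge F_\beta(F_\alpha(x))\ge 2^{F_\alpha(x)}.\tag{2}$$

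For $\gamma<\omega^{\omega^\omega}$, let $\deg\gamma$ be its leading exponent, with $\deg0=0$. Let $\|\gamma\|^*$ be the maximum of its coefficients and of $\|\beta\|$ over its exponents $\beta$. We need the following version of a classical bound.

**Lemma 2.3.** For every increasing elementary $g$ there is a constant $c$ with the following property. Let $x\ge1$ and $1\le\beta<\omega^\omega$. Let $\gamma_0>\dots>\gamma_{\ell-1}$ satisfy $\|\gamma_t\|^*\le g(x+t)$, and suppose they agree in all terms of degree at least $\beta$. Then $x+\ell\le F_{1+\beta}^{\,c}(x)$.

*Proof.* Choose $c$ so that $y:=c(g(x)+1)+x\le F_2^{\,c-1}(x)$ for all $x\ge1$. We use induction on $\beta$.

Let $\beta'<\beta$ be the degree of what remains of $\gamma_0$ when the common terms are removed. The sequence falls into at most $g(x)+1$ blocks, according to the coefficient of $\omega^{\beta'}$. If $\beta'=0$, each block has one member and $x+\ell\le y$. Otherwise apply the induction hypothesis to the blocks in turn. Since $\|1+\beta'\|\le y$, (1) gives
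$$x+\ell\le F_{1+\beta'}^{\,c(g(x)+1)}(x)\le F_{1+\beta'+1}(y)\le F_{1+\beta}(y).$$
Finally $y\le F_{1+\beta}^{\,c-1}(x)$. ∎

## 3 The basic lemma

We need graphs with larger weights.

**Definition 3.1 (Graph Relation).** A *weighted graph* has entries $G(i,j)\in\mathbb N\cup\{-\infty\}$ and *guards* $G(i)\in\mathbb N$. We write $a\,G\,b$ if $a_i\ge G(i)$ and $a_i\ge b_j+G(i,j)$ for all $i,j$. A *graph relation* is the union of the relations given by any set of weighted graphs over finitely many predicates.

Composition of relations, written from left to right, corresponds to the product
$$GG'(i,k)=\max_j\big(G(i,j)+G'(j,k)\big),\qquad GG'(i)=\max\Big(G(i),\max_j\big(G(i,j)+G'(j)\big)\Big).$$
To see this, choose the intermediate state as small as the second graph allows. Three facts will be used repeatedly.

* A graph relation still holds if its source is raised or its target is lowered.
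* By Dickson's lemma, every set of graphs has a finite subset, a *basis*, that gives the same relation.
* (*Truncation.*) Suppose $a\,G_1\cdots G_k\,b$ and all entries and guards are at most $E$. Choosing states backwards and minimally gives a sequence through these graphs, from some $a'\le a$ to $b$, with all entries at most $|b|+Ek$.

Write $X^+$ for the transitive closure of $X$. Write $a\,X^\sharp\,b$ if $a\,X^\ell\,b$ for arbitrarily large $\ell$. Put $X^{\sharp0}=X^+$ and $X^{\sharp(j+1)}=(X^{\sharp j})^\sharp$. For a set $\mathcal G$ of graphs, let $\mathcal G^+$ consist of the products of nonempty words over $\mathcal G$. Let $\mathcal G^\sharp$ consist of the graphs that are products of arbitrarily long words.

**Lemma 3.2 (Basic Lemma).** Let $X$ be the relation given by $\mathcal G$, over $k$ predicates with at most $n$ positions. Put $B(x)=k(x+2)^n$.

1. $X^\sharp$ is the graph relation given by $\mathcal G^\sharp$.
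2. If $a\,X^\ell\,b$ with $\ell\ge B(|a|)$, then $a\,X^\sharp\,b$.

*Proof.* (1) If $a\,G\,b$, all entries and guards of $G$ are at most $|a|$. So among the arbitrarily long words connecting $a$ to $b$, one product occurs for infinitely many lengths. The converse is immediate.

(2) Let $a\,G_1\cdots G_\ell\,b$. Put $y_0=a$ and
$$y_t(j)=\min_i\big(y_{t-1}(i)-G_t(i,j)\big),$$
where the minimum is over the finite entries of $G_t$ and is $\infty$ if there are none. A word connects $a$ to $b$ exactly when these vectors are nonnegative, satisfy the guards, and end with a vector that is at least $b$. Their entries lie in $\{0,\dots,|a|,\infty\}$. Hence two of them coincide and belong to the same predicate. The part of the word between them can be repeated any number of times. ∎

## 4 A first application: ranks

Let $X$ be a graph relation with no infinite chain. Its *rank* is $r(a)=\sup\{r(b)+1:a\,X\,b\}$.

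**Lemma 4.1.** With $B$ as in the basic lemma, the following hold.

1. $r(a)\ge\gamma+\omega^j$ if and only if $a\,X^{\sharp j}\,b$ for some $b$ with $r(b)\ge\gamma$.
2. $r(a)<\omega^{n+1}$, and $X^{\sharp j}$ is empty for $j>n$.
3. $\|r(a)\|<B(|a|)$.
4. There is a constant $A$ such that, whenever $r(a)\ge\beta$, $x\ge1$ and $\|\beta\|\le x+1$, some $a'\le a$ has $r(a')\ge\beta$ and $|a'|\le Ax$.

*Proof.* (1) The case $j=0$ is clear. By induction on $j$, we have $r(a)\ge\gamma+\omega^j\ell$ exactly when $\ell$ steps of $X^{\sharp j}$ lead from $a$ to a state of rank at least $\gamma$. If this holds for all $\ell$, take $\ell=B(|a|)$ and apply the basic lemma. The converse follows by taking the supremum over $\ell$.

(2) If $a\,X^+\,b$ and $a\le b$, then $b\,X^+\,b$, which is impossible. So every chain is a bad sequence: no state is less than or equal to a later one. The tree of bad sequences over $k$ disjoint copies of $\mathbb N^n$ has rank $\omega^n k$ (cf. [6, 16]). This bounds $r$, and (1) gives the second claim.

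(3) Suppose $\omega^j$ has a co efficient at least $B(|a|)$ in $r(a)$, and let $\gamma$ be the sum of the higher terms. By (1) and the basic lemma, $r(a)\ge\gamma+\omega^{j+1}$, a contradiction.

(4) By (1), the inequality $r(a)\ge\beta$ is witnessed by at most $(n+1)(x+1)$ steps from the relations $X^{\sharp0},\dots,X^{\sharp n}$. Lower the last state to zero, and truncate using bases of these relations. ∎

## 5 The level of a description

From now on fix a description that passes the test.

### 5.1 Sides

For each ordinary predicate $q$ and each nonempty set $I$ of its positions, add a predicate $q_I$ having the remaining positions. It has one call, to $q$, with the non-strict arcs $i\to i$ for $i\notin I$. We write its states as vectors for $q$ with $\infty$ in $I$. These states and the ordinary states are called *ideals*, and are ordered componentwise. For an ideal $b$, the number $|b|$ is its largest finite entry, and $b\wedge m$ is the ordinary state with entries $\min(b_i,m)$. We add one more ideal $\bot$, with no positions and no calls.

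A *step* is a call or one of the following. If $a$ splits into $b,c$, then

* a *head step* leads from $a$ to any $b'\le b$, and has *right side* $c$;
* a *tail step* leads from $a$ to any $c'\le c$, and has *left side* $b$.

Every step also has the left side $\bot$. Steps form a graph relation $R$. It has no infinite chain, because the description passes the test. A *run* is a nonempty sequence of consecutive steps.

**Definition 5.1.** For an ideal $b$, write $a\,L_b\,a'$ if for every $m$ some run from $a$ to $a'$ has a left side at least $b\wedge m$. For an ordinary state $b$, write $a\,H_b\,a'$ if some run from $a$ to $a'$ has a right side at least $b$.

These relations and their $\sharp$-iterates are contained in $R^+$. They *absorb* $R$, meaning that $RX\subseteq X$ and $XR\subseteq X$. Hence they are transitive and shrink as the number of $\sharp$'s grows. They also shrink as $b$ grows.

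Say that $a$ *imitates* $b$ if every run from $b$ is matched by a run from $a$ with the same last state, in which each left or right side of the first run has an equal or larger counterpart. This holds in the following cases:

* $a\,R^+\,b$;
* $a\ge b$ as ideals;
* $a$ is in the domain of $L_b$ or of $H_b$.

In the last case, for $b\ne\bot$, take the other branch at the relevant split. This gives $a\,R^+\,(b\wedge m)$ for all $m$. If $a$ imitates $b$, then any relation $L_c^{\sharp j}$ or $H_c^{\sharp j}$ that holds from $b$ to some state also holds from $a$ to that state.

**Definition 5.2.** Write $a\Rightarrow_j b$ if $j\ge1$ and $a$ is in the domain of $L_b^{\sharp j}$, or if $j=1$ and $a$ is in the domain of $H_b^\sharp$.

The asymmetry comes from Prolog's computation rule. A left side is solved before the branch makes its next choice of values, and a right side is not.

**Lemma 5.3.**

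1. All $L_b$, $H_b$ and $\Rightarrow_j$ are graph relations.
2. If $a\,L_b\,a'$, then $a\,L_{\bar b}\,a'$, where $\bar b$ is $b$ with every entry above $|a|$ replaced by $\infty$.
3. $\Rightarrow_j$ is empty for $j>n$, and the union of the $\Rightarrow_j$ has no infinite chain.

*Proof.* Consider a run from $a$ along a word $utv$, where $t$ is a designated tail step. A position of its left side that is reached by a path in $u$ from a position of $a$ has value at most $|a|$. All other positions of that side can be made simultaneously as large as we wish, without changing the ends of the run. This proves (2).

Let $I$ be the set of infinite positions of $b$. It follows that $L_b$ is the union, over the words $utv$ in which no such path ends in $I$, of the product graphs with added guards for the finite entries of $b$. The same holds for $H_b$, with a designated head step and $I=\emptyset$. Also $L_\bot=R^+$.

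To let $b$ vary, fix its predicate and $I$. Add to each predicate a vector $z$ of positions for the finite entries of $b$. Define $\widehat L$ by
$$(a,z)\,\widehat L\,(a',z')\iff z'\le z\ \text{ and }\ a\,L_{z'}\,a'.$$
This is a graph relation: use the product of $utv$ from $a$ to $a'$, the product of $u$ from $a$ to $z'$, and non-strict arcs from $z$ to $z'$. Since $z$ never increases and may stay constant, induction on $j$ gives
$$(a,z)\,\widehat L^{\sharp j}\,(a',z')\iff z'\le z\ \text{ and }\ a\,L_{z'}^{\sharp j}\,a'.\tag{3}$$
Define $\widehat H$ in the same way. Compose $\widehat L^{\sharp j}$, or $\widehat H^\sharp$, with an initial graph that leaves $z$ unconstrained and a final graph that keeps only $z$. The relation $\Rightarrow_j$ is a union of such composites. This proves (1).

The first claim of (3) follows from Lemma 4.1(2) for $R$. If $a\Rightarrow_j b$, then $a\,R^+\,y$ for some $y$ that imitates $b$. So the $R$-rank of $a$ exceeds that of $b$. ∎

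**Definition 5.4 (Level).** Put
$$\delta(a)=\sup\{\delta(b)+j:\ a\Rightarrow_j b\}.$$
Let $s$ be the ideal of $p_0$ with all entries $\infty$, and let $\theta=\delta(s)$. The *level* of the description is $\alpha=\max(2,1+\theta)$.

Replace each $\Rightarrow_j$ by $j$ consecutive steps, through fresh copies of its target predicate. This gives a graph relation $S$ whose rank on ideals is $\delta$. Lemma 4.1 therefore applies to $\delta$, and $\theta<\omega^{n+1}$. We use one polynomial $B$ large enough for both $R$ and $S$. Note that $\delta(a)\ge\delta(b)$ whenever $a$ imitates $b$.

### 5.2 A ranking function of the right degree

**Lemma 5.5.** There is a map $\mu$ from ideals to positive ordinals such that

1. $\deg\mu(a)=\delta(a)$, and $\|\mu(a)\|^*$ is bounded by an elementary function of $|a|$;
2. $\mu(a)>\mu(b)$ if $a\,R\,b$;
3. $\mu(a)>\mu(c)+\mu(b)$ if $a$ splits into $b,c$.

*Proof.* Define the graph relations
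$$P_\gamma=\bigcup\{L_b^{\sharp j}: j\ge0,\ \delta(b)+j\ge\gamma\},\qquad Q_\gamma=\bigcup\{H_b:\delta(b)\ge\gamma\}.$$
Only $j\le n$ and minimal $b$ are needed, so by Dickson's lemma these unions are finite. Their members absorb $R$. In arbitrarily long chains some member occurs arbitrarily often, so
$$P_\gamma^\sharp\subseteq P_{\gamma+1}.\tag{4}$$
Every $a$ in the domain of $P_\gamma$ has $\delta(a)\ge\gamma$. For $j\ge1$ this is the definition of $\delta$, and for $j=0$ it follows from imitation. The same pigeonhole argument now shows that every $a$ in the domain of $(P_\gamma\cup Q_\gamma)^\sharp$ has $\delta(a)>\gamma$.

*The leading term.* Let $h(a)$ be the greatest length of a chain of $P_{\delta(a)}\cup Q_{\delta(a)}$ starting at $a$. By the basic lemma, $h(a)<B(|a|)$. Put
$$\kappa(a)=\omega^{\delta(a)}\cdot3^{h(a)}.$$
If $a$ imitates $b$, then $\kappa(a)\ge\kappa(b)$.

*The value of a segment.* For $a\,R^+\,a'$, consider the ordinals
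$$\kappa(b)\cdot2\quad(\text{where }a\,L_b\,a'),\qquad \omega^{\delta(b)+j}\quad(\text{where }j\ge1,\ a\,L_b^{\sharp j}\,a').$$
Call $\omega^\gamma k$ *small for $a$* if $\gamma<\omega^{n+1}$, $\|\gamma\|\le B(|a|)+n$ and $k\le2\cdot3^{B(|a|)}$. There are finitely many such ordinals.

Each ordinal in the list is bounded by a small member of the list. Indeed, take $\bar b$ from Lemma 5.3(2). Then $|\bar b|\le|a|$, so $\kappa(\bar b)\cdot2$ is small, and it bounds $\kappa(b)\cdot2$. It also bounds $\omega^{\delta(b)+j}$, unless $\delta(b)\le\delta(\bar b)<\delta(b)+j$. In that case $\delta(b)+j=\delta(\bar b)+j'$ with $j'\le n$, so $\omega^{\delta(b)+j}$ is itself small.

Thus the list has a maximum $v(a,a')$, which is small for $a$. We have $\deg v(a,a')\ge\gamma$ exactly when $a\,P_\gamma\,a'$. By absorption, $v$ does not decrease when a segment is extended.

*The lower terms.* Consider sequences $a=a_0\,R^+\,a_1\cdots R^+\,a_k$, with $k\ge0$ and $\kappa(a_k)=\kappa(a)$. The value of such a sequence is
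$$v_k+\dots+v_1,\qquad v_i=v(a_{i-1},a_i).$$
Each $v_i$ has degree below $\delta(a)$. Otherwise $a\,P_{\delta(a)}\,a_k$, and then $h(a)>h(a_k)$.

We claim that these values have a maximum $\pi(a)$, with $\|\pi(a)\|^*$ elementary in $|a|$. Call $i$ *improving* if $\deg v(a,a_i)$ exceeds the degree of each of $v_1,\dots,v_i$. If there are improving indices, take the last one and merge all segments up to it into one. The value does not decrease, and the new term is small for $a$.

Now let $v_i$ be an unmerged term that survives in the Cantor normal form of the new sum, and let $\gamma$ be its degree. Then $\gamma$ is at least the degree of each of $v_1,\dots,v_i$. Since $i$ is not improving, $\deg v(a,a_i)=\gamma$. As $v_i\le v(a,a_i)$, the term $v_i$ is small for $a$. Moreover, fewer than $B(|a|)$ of $v_1,\dots,v_i$ have degree $\gamma$. Otherwise the basic lemma and (4) would give $a\,P_{\gamma+1}\,a_i$.

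So the exponents of the new sum satisfy $\|\gamma\|\le B(|a|)+n$, and its coefficients are at most $2B(|a|)3^{B(|a|)}$. There are finitely many such sums, which proves the claim.

Put $\mu(a)=\kappa(a)+\pi(a)$. Then (1) holds, and
$$\kappa(a)\le\mu(a)<\kappa(a)+\omega^{\delta(a)}\le\kappa(a)\cdot2 .$$

For (2), if $\kappa(b)<\kappa(a)$ then $\mu(b)<\kappa(a)$. If $\kappa(b)=\kappa(a)$ then $\pi(a)\ge\pi(b)+v(a,b)>\pi(b)$.

For (3), put $\beta=\delta(a)$, so that $\delta(b),\delta(c)\le\beta$. There are three cases.

* If $\delta(b)>\delta(c)$, then $\mu(c)+\mu(b)=\mu(b)$, and (2) applies.
* If $\delta(b)=\delta(c)=\beta$, then $a\,Q_\beta\,b$ and $a\,P_\beta\,c$. So $h(b),h(c)<h(a)$, and
$$\mu(c)+\mu(b)<\omega^\beta\big(2\cdot3^{h(a)-1}+1\big)\le\kappa(a).$$
* Otherwise $\delta(b)<\beta$. If $\kappa(c)<\kappa(a)$, then $\mu(c)+\mu(b)<\kappa(a)$. If $\kappa(c)=\kappa(a)$, then $a\,L_b\,c$ gives
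$$\pi(a)\ge\pi(c)+\kappa(b)\cdot2>\pi(c)+\mu(b).\qquad∎$$

### 5.3 Long derivations

Equip derivations with a counter that is tripled at every step. Require each call to choose entries no larger than the current counter. An ordinary state *raises $C$ to $C'$* if some such derivation starts from this state with counter $C$, and ends in the empty list with counter at least $C'$. A larger state or a larger initial counter can do at least as well.

**Lemma 5.6.** There are constants $K_0,K$ with the following property. If $b\ne\bot$ is an ideal, $\beta\le\delta(b)$, $x\ge1$ and $\|\beta\|\le x+1$, then $b\wedge K_0x$ raises $Kx$ to $KF_{1+\beta}(x)$.

*Proof.* Take $A$ from Lemma 4.1(4) for $S$. Fix bases of $R^+$, of all the $\widehat H$, and of all the $\widehat L^{\sharp i}$ with $i\le n$. For each basis graph of $R^+$, $\widehat H$ and $\widehat L$, fix a word of steps that produces it. Let $E\ge1$ bound all these entries, guards and word lengths. Put
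$$D_i=A+3E(n-i),\qquad K_0=D_0+E,\qquad K=K_0+E.$$
A run can be followed by a derivation: at a tail step we solve or delete the left side, and at a head step the right side stays in the list.

We use induction on $\beta$. For $\beta=0$, one deletion suffices, as $3x\ge2x+1=F_1(x)$. For a limit $\beta$, apply the hypothesis to $\beta[x]$. We have $\|\beta[x]\|\le x+1$ and $F_{1+\beta[x]}(x)\ge F_{1+\beta}(x)$.

Let $\beta$ be a successor. Then $b\Rightarrow_j c$ for some $c$ and $j$ with $\delta(c)+j\ge\beta$. Reduce $j$, if necessary, to the finite part of $\beta$. Then $\beta=\beta'+j$ with $j\ge1$, $\beta'\le\delta(c)$ and $\|\beta'\|\le x+1$. By Lemma 4.1(4) we may lower $c$ so that $|c|\le Ax$.

*Right sides.* Suppose $j=1$ and $b$ is in the domain of $H_c^\sharp$. Take a chain of $x+1$ steps of $\widehat H$, ending in a zero state with $z=c$. Truncate it and expand its basis graphs into their words. We obtain a run with $x+1$ right sides at least $c$, and with all entries at most $Ax+E(x+2)\le K_0x$. It can therefore be followed from $b\wedge K_0x$. Afterwards solve these $x+1$ pending states by the induction hypothesis, and delete the others. The counter reaches $KF_{1+\beta'}^{\,x+1}(x)=KF_{1+\beta}(x)$.

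*Left sides.* Suppose $b$ is in the domain of $L_c^{\sharp j}$. We first prove, by induction on $i<j$:

> Let $y\ge x$, let $a$ be ordinary, and let $a\,L_c^{\sharp i}\,a'$ with $|a'|\le D_iy$. Starting with $a$ leftmost and counter at least $Ky$, a derivation can reach a leftmost state at least $a'$ with counter at least $KF_{1+\beta'+i}(y)$.

For $i=0$, use the word of a basis graph of $\widehat L$. The infinite positions of $c$ are not reached from $a$. So choosing entries backwards and minimally gives a run to $a'$ whose designated left side is at least $c\wedge K_0y$. All chosen entries are at most $K_0y+E\le Ky$. Follow this run, and solve that side by the main induction hypothesis. If $c=\bot$, then $\beta'=0$ and any one step suffices.

For $i>0$, take a chain of $y+1$ steps of $L_c^{\sharp(i-1)}$ from $a$ to $a'$. By (3) and truncation, its intermediate states can be bounded by
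$$\max(|a'|,|c|)+E(y+1)\le D_{i-1}y.$$
Apply the case $i-1$ to these steps in turn, replacing $y$ by $F_{1+\beta'+(i-1)}(y)$ after each one. This proves the claim.

Now take a chain of $x+2$ steps of $L_c^{\sharp(j-1)}$ from $b$ to a zero state. By truncation, the states after $b$ can be bounded by $Ax+E(x+2)\le D_{j-1}x$. Traverse the first step using a basis word of $R^+$. This needs entries at most $K_0x$, so it can be done from $b\wedge K_0x$. Apply the claim to the remaining $x+1$ steps, and then delete all states. The counter reaches $KF_{1+\beta}(x)$. ∎

### 5.4 The size of the LD-tree

**Theorem 5.7.** Let a description pass the test, and let $\alpha<\omega^{n+1}$ be its level.

1. For every tame conforming program there is a constant $c$ such that the LD-tree of each query of size $N$ has at most $F_\alpha^{\,c}(N)$ nodes.
2. If $\alpha\ge3$, there are a tame conforming program, using integer arithmetic, and a constant $c$ with the following property. For every large $N$, some query of size at most $N$ has an LD-tree with a branch of length at least $F_\alpha(\lfloor N/c\rfloor)$.

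In particular, if $\alpha\ge3$ then no smaller ordinal can replace $\alpha$ in (1). All tame conforming programs have LD-trees of primitive recursively bounded size if and only if $\alpha<\omega$.

*Proof.* (1) Give a list $a_1,\dots,a_k$, with $a_1$ leftmost, the measure $\mu(a_k)+\dots+\mu(a_1)$. By Lemma 5.5 it decreases at every step of a derivation. Initially it is at most $\mu(s)<\omega^\theta c_0$, for a constant $c_0$.

Take the derivation given by a branch of the LD-tree. After $t$ steps the list has at most $t+1$ states. By tameness and Lemma 5.5(1), the norm $\|\cdot\|^*$ of its measure is elementary in $N+t$. The sequence of measures falls into at most $c_0$ blocks that agree in the terms of degree at least $\max(1,\theta)$. Lemma 2.3 bounds its length by a fixed iterate of $F_\alpha$. The LD-tree has bounded branching, so a few more applications of $F_\alpha$ bound its size.

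(2) Give each predicate two extra arguments, which carry a counter and are not part of its state. Let $M=3^{2k_{\max}+2}$, where $k_{\max}$ is the greatest length of a rule. For each predicate take the clause

```
p(X,C,D) :- D is M*C.
```

For each rule and each choice of $G_i\in\mathcal G_i$, with targets $q_i$, take

```
p(X,C,Dk) :- D0 is M*C,
             Y1 is best1(X,D0),   Y1 >= 0, q1(Y1,D0,D1),
             ...,
             Yk is bestk(X,Dk-1), Yk >= 0, qk(Yk,Dk-1,Dk).
```

Here `X` and `Yi` are vectors and `M` is the constant above. Component $j$ of `besti(X,D)` is the minimum of $D$ and of the numbers $X_l-w$ for the arcs $l\to j$ of weight $w$ in $G_i$. On queries with natural number inputs, this program conforms and is tame.

It can follow every derivation of Section 5.3, keeping its arguments and its counter at least one above those of the derivation. For the counter, note that each resolution precedes the at most $2k_{\max}+2$ derivation steps it accounts for. When the derivation deletes part of a rule body, the program calls those subgoals and solves them by the first clause. The margin of one ensures that their comparisons succeed.

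Apply Lemma 5.6 with $b=s$ and $\beta=\theta$. For large $x$ we get a query of size $O(x)$ and a branch with $\ell$ resolutions, where
$$(Kx+1)M^\ell\ge KF_\alpha(x).$$
By (2), $\ell\ge F_\alpha(x-2)$ for large $x$. This proves the lower bound.

The last two assertions follow from (1) of Section 2.3, by which $F_\alpha(\lfloor N/c\rfloor)$ outgrows every fixed iterate of $F_\beta$ when $\alpha\ge3$ and $\beta<\alpha$. ∎

**Example 5.8.** For the Ackermann rule, the state $(\varrho_2,m+1,0)$ reaches $\mathit{ack}(m,n)$ with $n$ arbitrary. It can then leave $n$ right sides at least $(\varrho_2,m,0)$. So $\delta$ increases with $m$, and $\alpha\ge\omega$.

Now add a position $u$, with arcs $u\ge u'$ and $u\ge n'$ in both graphs. The recursion is still nested, but no value exceeds the initial maximum. The depth of calls is then quadratic in that maximum, and $\alpha=2$.

**Example 5.9.** Let $\mathcal G$ consist of the two graphs $\{i>i'\}$ and $\{i\ge i',k>k'\}$ from $w$ to $w$. Let $\mathcal E$ consist of the empty graph from $w$ to $d$, where $d$ has the rule $d\leftarrow\{y>y'\}$.

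For the rule $w\leftarrow\mathcal E,\mathcal G$, the state $e$ that calls $d$ has $\delta(e)\ge1$, and $s\Rightarrow_2e$. Hence $\alpha\ge4$.

For the rule $w\leftarrow\mathcal G,\mathcal E$, the recursion on $w$ ends before $d$ is first called. By Lemma 2.3 its length is bounded by an iterate of $F_3$. Each pending call then increases the elapsed time elementarily, so $\alpha\le3$. Exchanging two subgoals has lowered the level.

## 6 The algorithm

The *type* of a weighted graph is the size-change graph obtained by forgetting its guards and replacing positive weights by $1$. The types of $\mathcal G^+$ are the composites of the types of $\mathcal G$. For $\mathcal G^\sharp$ we use idempotents, as in [1, 2].

**Lemma 6.1.** The types of $\mathcal G^\sharp$ are exactly the composites $PeQ$ of types of $\mathcal G^+$ such that $ee=e$, $Pe=P$, and no arc of $P$ ends at a position where $e$ has a strict loop.

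*Proof.* Let $G\in\mathcal G^\sharp$, and let $m$ exceed all its entries and guards. By Ramsey's theorem, a sufficiently long word with product $G$ has the form $uw_0w_1\cdots w_mv$. Here $v$ is nonempty and all the $w_i$ have the same idempotent type $e$. Let $P$ and $Q$ be the types of $uw_0$ and $v$. An arc of $P$ ending at a strict loop of $e$ would give $G$ a guard of at least $m$, which is impossible.

Conversely, choose words $u,w,v$ of types $P,e,Q$. Suppose a path from the source of $uw^mv$ gains weight in more copies of $w$ than there are positions. Two of these copies are entered at the same position. That position has a strict loop in $e$ and is the end of an arc of $P$, contrary to the hypothesis. So the products of the words $uw^mv$ have bounded entries and guards, and one product occurs for infinitely many $m$. ∎

The algorithm has four steps.

1. Compute the types of $R^+$, and from them the types of the relations $\widehat L$ and $\widehat H$.
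2. Apply Lemma 6.1 repeatedly to obtain the types of $\widehat L^{\sharp j}$ and $\widehat H^\sharp$, and hence those of $S$.
3. Compute the types of $S^{\sharp0},\dots,S^{\sharp n}$. Draw an edge labeled $j$ between two predicates whenever a type of $S^{\sharp j}$ connects them.
4. Return as $\theta$ the largest value $\omega^{j_k}+\dots+\omega^{j_1}$ of a path from $s$ with labels $j_1,\dots,j_k$.

**Theorem 6.2.** The level of a description that passes the test is computable in polynomial space. For such descriptions, deciding whether $\alpha<\omega$ is PSPACE-complete.

*Proof.* The predicate of $s$ has no positions. So every composable sequence of graphs starting there is satisfied by some sequence of states. Step 4 is therefore correct by Lemma 4.1(1).

Each predicate name and each type has polynomial size. Given a membership test for the types of $\mathcal G$, Savitch's reachability procedure and Lemma 6.1 give membership tests for the types of $\mathcal G^+$ and $\mathcal G^\sharp$. They use only polynomial additional space, and they are nested to depth $O(n)$. By Lemma 4.1(3), the $n+1$ coefficients of $\theta$ are below $B(0)$ and so have polynomially many bits. To test $\theta\ge\gamma$, search for a path with the labels prescribed by $\gamma$, using binary counters. The coefficients can then be found from the highest down.

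For hardness, recall that deciding whether a finite set $\mathcal A$ of size-change graphs passes the test is PSPACE-hard [2]. Give each predicate $f$ of $\mathcal A$, with positions $x$, three more positions $m,u,k$. Add an initial predicate $\mathit{top}$ with positions $m,u$. Use the following rules.

* For each $f$, $\mathit{top}$ calls $f$ with $m>m'$, $u\ge u'$ and $u\ge x_i'$ for all $i$.
* For each $G\in\mathcal A$ from $f$ to $f'$, the predicate $f$ has a rule with two subgoals. The first is $\mathit{top}$, with $m\ge m'$ and $u\ge u'$. The second is $f'$, with the arcs of $G$ and with $m\ge m'$, $u\ge u'$, $k>k'$ and $u\ge x'_i$ for all $i$.

This description passes the test, since cycles through $\mathit{top}$ decrease $m$ and all other cycles decrease $k$.

Suppose $\mathcal A$ passes the test. In a sequence of calls that avoids $\mathit{top}$, no pair $(f,x)$ repeats, and the entries of $x$ are at most the initial $u$. Each call of $\mathit{top}$ thus gives rise to polynomially many calls of $\mathit{top}$, with smaller $m$. All derivations have elementary length, so $\alpha=2$ by Theorem 5.7.

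Suppose $\mathcal A$ fails the test. Repeat forever a word whose type is idempotent and has no strict loop. As in Lemma 6.1, its paths have bounded weight. Giving each position the greatest weight of a path leaving it yields an infinite sequence of states bounded by some $u$. From $\mathit{top}(m+1,u)$ we may choose $k$ arbitrarily and follow this sequence. This produces arbitrarily many left sides above one fixed state that calls $\mathit{top}(m,u)$. Hence $\delta(\mathit{top}(m+1,u))>\delta(\mathit{top}(m,u))$ for all $m$, and $\alpha\ge\omega$. ∎

## 7 Conclusion and Generalizations

The graphs that prove finiteness of the LD-tree also determine its worst-case level in the fast-growing hierarchy, above the elementary functions. Two facts carry the proof. Graph relations are closed under $\sharp$, and the relation between a call and the sides it can repeat is again a graph relation.

Two questions remain open. First, a query-mapping pair may also record equalities, increases and constraints within one atom. The upper bound stays valid when these are ignored, but they may lower the optimal level. We have not determined that level, nor the level for the pairs over all integers in [1, Section 6]. Second, the case $\alpha=2$ includes both polynomial and exponential trees, and separating them requires a finer measure than $\delta$.
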